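\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{tikz}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\NimG}{\textup{\textsc{NimG-MR}}}
\newcommand{\VNim}{\textup{\textsc{Vertexnim-MR}}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prob}[theo]{Problem}

\title[Move-then-remove Vertex Nim on a fixed graph]{Move-then-remove Vertex Nim is EXPTIME-complete on a fixed graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Heaps of tokens are placed on the vertices of an undirected graph, and each player in turn moves to a vertex adjacent to the last one played and removes tokens from it. In \textsc{Vertex NimG} an empty vertex blocks the way. In \textsc{Vertexnim} it is deleted and its neighborhood becomes a clique. Duch\^ene and Renault solved both games in polynomial time when the removal precedes the move, and asked about the order described here. We prove that, for each of the two games in normal play, there is one fixed graph on which deciding the winner is EXPTIME-complete when the heap sizes are written in binary. The result also holds for the \textsc{Neighboring Nim} of Burke and George, who asked whether their game is in PSPACE, and for mis\`ere \textsc{Vertexnim}. More precisely, the sets of integers $n$ that can be read from the outcomes of a linear family of positions on a fixed graph, with one polynomially large power of two as a second parameter, are exactly the sets decidable in time polynomial in $n$. On the positive side, we extend Bouton's solution of Nim to all block graphs, trees included, for both games in normal play.
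\end{abstract}

\maketitle

\section{Background and definitions}

We use the standard vocabulary of impartial games \cite{Win}. A position is $\N$ if the player about to move can force a win, and $\PP$ otherwise. Except in Section~\ref{sec:misere}, play is normal: a player who cannot move loses. We write $\oplus$ for the Nim-sum, $\mathbb{N}=\{0,1,2,\ldots\}$, and $w(X)=\sum_{x\in X}w(x)$ for a weight function $w$. A vertex of weight $0$ is \emph{empty}. In a digraph, an \emph{edge} is a pair of opposite arcs.

Bouton's solution of Nim \cite{Nim} finds the winner by a short computation on the binary digits of the heap sizes. The question behind this work is whether a solution of that kind survives when a graph prescribes which heap may be played after which. Fukuyama \cite{fuku} placed the heaps on the edges of a graph. Stockman \cite{Sto} placed them on the vertices, obtaining \textsc{Vertex NimG}. Duch\^ene and Renault \cite{DR} introduced \textsc{Vertexnim}, in which empty vertices are bypassed so that, as in Nim, play continues until every token is gone. The two vertex games can be played under two conventions.
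\begin{itemize}
\item Under \emph{remove then move}, a player reduces the current heap and then selects the heap on which the opponent must play. On undirected graphs both games are solvable in polynomial time \cite{DR}.
\item Under \emph{move then remove}, a player selects a neighboring heap and reduces it. This convention contains Nim, as the case of a complete graph with loops. The last problem of \cite{DR} asks whether the two games remain polynomial under it.
\end{itemize}

For \textsc{Vertex NimG} with a loop on every vertex, the second convention is called \textsc{Neighboring Nim}. With weights at most $1$ it is undirected vertex Geography, which is solved by matchings \cite{FSU}. Burke and George \cite{BG} proved that it is PSPACE-complete with weights at most $2$, and asked whether it is in PSPACE with arbitrary weights \cite[Open Problem 6.1]{BG}. Renault and Schmidt \cite{RS} observed that the loops are not needed for hardness, and proved PSPACE-hardness in mis\`ere play. These reductions encode their input in the graph, so they leave open the possibility that each individual graph has a Bouton-like solution. For \textsc{Vertexnim} under the second convention, we know of no earlier result.

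\begin{dfn}
\NimG. A position $(G,w,u)$ consists of a graph $G=(V,E)$, a function $w:V\to\mathbb{N}$ and a current vertex $u$. Let $R(u)$ be the set of neighbors of $u$. A player chooses a nonempty vertex $x\in R(u)$ and decreases $w(x)$ by any positive amount. The vertex $x$ becomes the current vertex. We call this a \emph{move on} $x$.
\end{dfn}

In the proofs we also play \NimG{} on digraphs, where $R(u)$ is the set of out-neighbors of $u$.

\begin{dfn}
\VNim. The rules are the same, except that $G$ is always undirected and $R(u)$ is the set of vertices that can be reached from $u$ by a walk of positive length whose inner vertices are all empty.
\end{dfn}

This is equivalent to the rule of \cite{DR}, which deletes an empty vertex and turns its neighborhood into a clique with loops. When the vertex just played is deleted, the next player chooses among its former neighbors. In both games we put $R[u]=R(u)\cup\{u\}$. In \VNim{} these sets depend on $w$; the relation $x\in R(u)$ is symmetric, and it can only grow during play.

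Our main result is that each of the two games is EXPTIME-complete on a single fixed graph, the input being the list of weights in binary. Since $\mathrm{P}\neq\mathrm{EXPTIME}$, the answer to the problem of Duch\^ene and Renault is negative for both games, without any complexity assumption. It also follows that \textsc{Neighboring Nim} is in PSPACE if and only if $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

Games with a fixed number of heaps were shown to perform arbitrary computations by Fink \cite{Fink} and by Larsson and W\"astlund \cite{LW}, and to require exponential time by Gurvich and Vyalyi \cite{GV}. In those games the program is written into a finite list of move vectors, each of which may change several heaps at once. Here every move is an ordinary Nim move on one heap, and the only thing we may choose is a symmetric relation between the heaps.

Section~\ref{sec:winning} collects elementary facts. Section~\ref{sec:block} solves both games on block graphs, by means of a decomposition lemma that is also used later. Section~\ref{sec:nimg} treats \NimG{} on a fixed graph and determines exactly which sets of integers the game represents. In Section~\ref{sec:vn}, six extra vertices transfer these results to \VNim. Section~\ref{sec:misere} extends them to mis\`ere \VNim.

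\section{Winning vertices}\label{sec:winning}

An \emph{option of $w$ at $x$} is a weight function obtained from $w$ by decreasing $w(x)$. We call $x$ \emph{winning} for $w$ if $(G,w',x)$ is $\PP$ for some option $w'$ at $x$. Thus $(G,w,u)$ is $\N$ if and only if $R(u)$ contains a winning vertex. An empty vertex is never winning, and in \NimG{} it can be deleted without changing the winning vertices.

The first lemma is a form of the strategy-stealing argument applied to loops in \cite{DR}.

\begin{lem}\label{lem:loops}
In both games, the following are equivalent.
\begin{enumerate}
\item[(a)] The vertex $x$ is winning for $w$.
\item[(b)] For some option at $x$, the set $R[x]$ contains no winning vertex.
\item[(c)] For some option at $x$, the set $R(x)\setminus\{x\}$ contains no winning vertex.
\end{enumerate}
Consequently, adding or deleting loops does not change the winning vertices.
\end{lem}

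\begin{proof}
Clearly (b) implies (a), and (a) implies (c). Given (c), take an option $w'$ as in (c) with $w'(x)$ minimum. If $x$ were winning for $w'$, the implication from (a) to (c) would give a smaller one. So $w'$ satisfies (b). The last assertion follows from (b) by induction on $w(V)$, since $R[x]$ does not depend on the loops.
\end{proof}

From now on our graphs have no loops unless stated otherwise. To show that a vertex is winning, it suffices by (c) to give a move on it and refute the replies on other vertices. Define the \emph{threshold} of $x$ as the least $k$ such that, when $w(x)$ is replaced by $k$, no vertex of $R(x)\setminus\{x\}$ is winning; it is $\infty$ if there is no such $k$. The threshold does not depend on $w(x)$, and $x$ is winning if and only if $w(x)$ exceeds it.

\begin{lem}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] In either game, suppose that $y\in R[x]$ for all nonempty $x$ and $y$. Then $x$ is winning if and only if the Nim-sum $s$ of all weights is nonzero and the binary expansion of $w(x)$ contains the leading bit of $s$.
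\item[(b)] In \NimG{} on a complete bipartite graph with parts $I$ and $J$, a nonempty vertex of $I$ is winning if and only if $w(I)>w(J)$.
\item[(c)] In \NimG{} on a digraph, if every arc leaving $z$ belongs to an edge and $w(z)>w(R(z))$, then $z$ is winning.
\item[(d)] In \VNim, if $w(z)\geq w(V\setminus\{z\})+2$, then $z$ is winning.
\end{enumerate}
\end{lem}

\begin{proof}
The hypothesis of (a) persists during play, so Lemma~\ref{lem:loops}(b) is the recursion for the heaps that have a winning move in Nim. Bouton's theorem applies. In (b), each player stays on one side, and the player claimed to win does so by removing one token at a time. For (c) and (d), remove one token from $z$. After any reply on another vertex, $z$ can be played again and satisfies the same hypothesis, so it is winning by induction.
\end{proof}

We shall also use the following evident principle: forbidding moves that lead to $\N$ positions changes no outcome.

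\section{Block graphs}\label{sec:block}

A \emph{block graph} is a connected graph whose blocks (maximal connected subgraphs without a cut vertex) are complete. Trees and complete graphs are examples.

\begin{theo}\label{thm:block}
Let $G$ be a block graph with weights $w$, assumed positive in the case of \VNim. In both games, the winning vertices can be found with $O(|V|^2)$ arithmetic operations, and in polynomial time for weights written in binary.
\end{theo}

Deleting a vertex and completing its neighborhood preserves block graphs, so the theorem applies throughout a play. We first show that certain parts of a graph behave like single heaps, and then solve the stars.

\begin{dfn}
A \emph{piece} $P$ is a weighted graph (or, in \NimG, a weighted digraph) with a nonempty set $F_P$ of vertices pairwise joined by edges, called its \emph{frontier}. The \emph{join} $P\bowtie Q$ of two disjoint pieces is obtained by adding all edges between $F_P$ and $F_Q$; its frontier is $F_P\cup F_Q$. We write $*k$ for the piece consisting of one vertex of weight $k$. The \emph{value} $g(P)$ is the threshold of this vertex in $P\bowtie *k$.
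\end{dfn}

The value is finite by Lemma~\ref{lem:basic}(c) and (d). In \NimG{} we get more precisely
\begin{equation}\label{eq:bound}
g(P)\leq w(F_P).
\end{equation}
In \NimG{} put $\partial P=F_P$. In \VNim{} let $\partial P$ be the set of vertices $x$ of $P$ joined to $F_P$ by a path, possibly of length $0$, whose vertices other than $x$ are empty. Then $g(P)$ is the least $k$ for which $\partial P$ contains no winning vertex of $P\bowtie *k$.

The next lemma is an analogue of the Sprague--Grundy theorem. Extensions of that theorem to moves that constrain the opponent's reply go back to the entailing moves of \cite{Win}; see \cite{LNS}. We give a direct proof.

\begin{lem}\label{lem:split}
In both games, a vertex of $P$ is winning in $P\bowtie Q$ if and only if it is winning in $P\bowtie *g(Q)$. Moreover $g(P\bowtie Q)=g(P)\oplus g(Q)$.
\end{lem}

\begin{proof}
Let $x$ be a vertex of $P$. Since $F_P$ is a clique, a path that leaves $P$ and returns to it can be shortened to a path inside $P$. Hence $R[x]\cap V(P)$ does not depend on $Q$. If $x\notin\partial P$, then $R[x]$ misses $Q$. If $x\in\partial P$, then $R[x]\supseteq\partial P$ and $R[x]\cap V(Q)=\partial Q$.

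We prove the first assertion for all ordered pairs $(P,Q)$, by induction on their total weight. Let $P'$ result from $P$ by an option at $x$. By Lemma~\ref{lem:loops}(b), it suffices to show that $R[x]$ contains a winning vertex in $P'\bowtie Q$ if and only if it does in $P'\bowtie *g(Q)$. By induction, the two graphs have the same winning vertices in $P'$. This settles the case $x\notin\partial P'$, and the case where $\partial P'$ contains a winning vertex.

In the remaining case $g(P')\leq g(Q)$, by the definition of $g(P')$. By induction applied to $(Q,P')$, the winning vertices in $Q$ are the same in $P'\bowtie Q$ as in $Q\bowtie *g(P')$. By the definition of $g(Q)$, one of them lies in $\partial Q$ if and only if $g(P')<g(Q)$. This is also the condition for the added vertex of $P'\bowtie *g(Q)$ to be winning.

For the second assertion, replace first $Q$ and then $P$ by a single vertex in $P\bowtie Q\bowtie *k$. By Lemma~\ref{lem:basic}(a), the vertex of weight $k$ is winning if and only if $k>g(P)\oplus g(Q)$.
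\end{proof}

For a tuple $\mathbf{a}=(a_1,\ldots,a_r)$ of nonnegative integers, let $f(\mathbf{a})$ be the threshold of the center of a star whose leaves have weights $a_1,\ldots,a_r$.

\begin{lem}\label{lem:star}
Let $\sigma$ be the sum and $s$ the Nim-sum of $\mathbf{a}$. In \NimG, $f(\mathbf{a})=\sigma$. In \VNim,
\[
f(\mathbf{a})=\begin{cases}
0&\text{if } s=0,\\
1&\text{if $s=1$ and all entries are at most $1$,}\\
\sigma-1&\text{if $s=1$, all nonzero entries are odd, and one is at least $3$,}\\
\sigma&\text{otherwise.}
\end{cases}
\]
\end{lem}

\begin{proof}
The first assertion is Lemma~\ref{lem:basic}(b). In \VNim, if the center is empty, no leaf is winning exactly when $s=0$. If the center has weight $k>0$, a leaf is winning exactly when it has an option $\mathbf{a}'$ with $k\leq f(\mathbf{a}')$. Therefore $f(\mathbf{a})=0$ if $s=0$, and otherwise
\[
f(\mathbf{a})=1+\max_{\mathbf{a}'}f(\mathbf{a}'),
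\]
the maximum being over all options. In particular $f(\mathbf{a})\leq\sigma$. Call a tuple \emph{ordinary} if it falls under the last case of the formula. We use induction on $\sigma$.

Suppose $s=1$ and all nonzero entries are odd. Removing one token gives Nim-sum $0$, which proves the second case. Removing two tokens from an entry at least $3$ gives an odd Nim-sum other than $1$, hence an ordinary tuple. This proves the third case.

Now let $\mathbf{a}$ be ordinary. We must remove one token so as to obtain $f(\mathbf{a}')=\sigma-1$. If $s=1$, remove it from a positive even entry. If $s\geq2$ and some entry is odd, remove it from that entry. In both cases the new Nim-sum is at least $2$, so $\mathbf{a}'$ is ordinary. If all entries are even, remove any token. Either a positive even entry remains and $\mathbf{a}'$ is ordinary, or the only nonzero entry is $\sigma-1$, and again $f(\mathbf{a}')=\sigma-1$.
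\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Assume $|V|\geq2$. Let $K$ be a block and $x\in K$. Let $g(x,K)$ be the value of the component of $G-x$ that meets $K$, with frontier $K\setminus\{x\}$. Let $\lambda(x,K)$ be the value of the rest of $G$, with frontier $\{x\}$. If $K_1,\ldots,K_r$ are the other blocks containing $x$, then
\begin{align}
g(x,K)&=\bigoplus_{y\in K\setminus\{x\}}\lambda(y,K),\label{eq:xor}\\
\lambda(x,K)&=\min\bigl\{c\in\mathbb{N}: f\bigl(g(x,K_1),\ldots,g(x,K_r),c\bigr)\geq w(x)\bigr\}.\label{eq:root}
\end{align}
Equation \eqref{eq:xor} is the second part of Lemma~\ref{lem:split}. For \eqref{eq:root}, attach a leaf of weight $c$ to $x$ in the second piece, and use Lemma~\ref{lem:split} to replace each of the $r$ components hanging from $x$ by a leaf. The result is a star, and we want the least $c$ for which its center is not winning. The same replacement, applied to all components of $G-x$, shows that
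\[
x\text{ is winning}\iff w(x)>f\bigl(g(x,K),g(x,K_1),\ldots,g(x,K_r)\bigr).
\]

The recursion is well founded because the blocks are arranged in a tree. To evaluate \eqref{eq:root}, put $\sigma=\sum_i g(x,K_i)$ and $c_0=\max(0,w(x)-\sigma)$. In \NimG{} the minimum is $c_0$. In \VNim{} it lies between $c_0$ and $c_0+4$: this range contains two positive even values of $c$, at most one of them gives Nim-sum $0$, and the other gives $f=\sigma+c$. There are $O(|V|)$ pairs $(x,K)$, each costs $O(|V|)$ operations, and $\lambda(x,K)\leq w(x)+4$.
\end{proof}

For example, on a path with positive weights $a,b,c$, the middle vertex is winning in \NimG{} exactly when $b>a+c$. In \VNim{} it is winning exactly when $b>a+c$ or $a=c$.

\begin{prob}
Are the two games solvable in polynomial time on $K_4$ minus an edge?
\end{prob}

\section{Vertex NimG on a fixed graph}\label{sec:nimg}

\begin{dfn}
A set $S$ of positive integers is \emph{represented} in a game if there are a connected simple graph $G=(V,E)$, a vertex $u$, an integer $c\geq1$ and functions $\alpha,\beta,\gamma:V\to\mathbb{N}$ such that, for every $n\geq1$ and every power of two $M\geq(n+1)^c$,
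\[
(G,\ \alpha+n\beta+M\gamma,\ u)\text{ is an $\N$ position}\iff n\in S.
\]
\end{dfn}

\begin{theo}\label{thm:nimg}
A set $S$ is represented in \NimG{} if and only if membership of $n$ in $S$ can be decided in time polynomial in $n$. The starting vertex can be chosen empty.
\end{theo}

Here time is measured against $n$ itself, not its number of digits. For instance, there is a graph with a family of positions of the above form in which the first player wins exactly when $n$ is prime.

\begin{cor}\label{cor:nimg}
There are a connected simple graph $G$ and a vertex $u$ such that deciding the outcome of $(G,w,u)$ in \NimG, given $w$ in binary, is EXPTIME-complete. The same holds after adding loops to any vertices of $G$, and in particular for \textup{\textsc{Neighboring Nim}}.
\end{cor}

\begin{proof}
At most $|V|\prod_x(w(x)+1)$ positions can arise, so backward induction takes exponential time. By padding, some EXPTIME-complete binary language is decidable in time $2^{O(\ell)}$ on words of length $\ell$. Let $S$ consist of the integers whose binary expansion is a $1$ followed by a word of this language. Apply Theorem~\ref{thm:nimg} with the least admissible $M$. The weights have $O(\ell)$ digits and are computable in polynomial time. Since $u$ is empty, Lemma~\ref{lem:loops} shows that loops do not affect the outcome.
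\end{proof}

The difficulty in proving Theorem~\ref{thm:nimg} is that a player can always return to the large heap he has just played, so we have no direct way to steer the play among large heaps. Instead, we let the players choose freely among their own heaps, in a race so tight that one extra move decides it. The first player earns that move if the heap sizes ever satisfy a prescribed formula.

\begin{dfn}
Let $A$ and $B$ be disjoint finite nonempty sets of heaps. A \emph{comparison} is a condition $w(I)>w(J)$, where $I\subseteq A$ and $J\subseteq B$, or $I\subseteq B$ and $J\subseteq A$. Let $T$ be a Boolean combination of comparisons. The \emph{race} $(A,B,T)$ starts from weights with $w(A)=w(B)$. Alice and Bob alternately remove exactly one token, Alice first, until none is left. Alice takes from $A$ and Bob from $B$. Alice wins if $T$ holds at the start or after some move of Bob. Otherwise Bob wins.
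\end{dfn}

We first show that races can compute, and then that \NimG{} can simulate them. Storing the state of a machine in counters and letting each player punish the other's false moves is an idea from robot games; see \cite{NPR}.

\begin{prop}\label{prop:compute}
Suppose membership of $n$ in $S$ is decidable in time polynomial in $n$. There are a race $(A,B,T)$, an integer $c\geq1$ and functions $\alpha,\beta,\gamma:A\cup B\to\mathbb{N}$ such that, for all $n\geq1$ and $M\geq(n+1)^c$, the weights $w=\alpha+n\beta+M\gamma$ satisfy $w(A)=w(B)$, and Alice wins from $w$ if and only if $n\in S$.
\end{prop}

\begin{proof}
$\bullet$ \emph{A counter game.} Consider games of the following kind. There are finitely many integer counters, and finitely many states, divided into Alice's states $Q_A$ and Bob's states $Q_B$. A transition of Alice goes from $Q_A$ to $Q_B$ and adds $0$ or $1$ to each counter. A transition of Bob goes from $Q_B$ to $Q_A$ and subtracts $0$ or $1$ from each counter. Each state has a \emph{guard}, which is a Boolean combination of conditions on the signs of the counters. A transition is \emph{legal} if it starts at the current state and the guard of its target holds after the update. A player with no legal transition loses. Play begins at a state $q_0\in Q_A$ whose guard is always true, with the first counter equal to $n$ and the others equal to $0$.

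We claim that for some such game and some $c$, every play has fewer than $(n+1)^c$ moves and Alice wins exactly when $n\in S$. Let $\ell$ be the number of binary digits of $n$. Deterministic time $2^{O(\ell)}$ equals alternating space $O(\ell)$ \cite{CKS}, so $S$ is accepted by a one-tape alternating Turing machine using $O(\ell)$ cells. After adding a clock with $O(\ell)$ digits, we may assume that every branch halts within $2^{O(\ell)}$ steps.

Following Minsky \cite{Min}, store the parts of the tape on the two sides of the head as two integers in a fixed base. A step of the machine amounts to a multiplication by the base, the addition of a digit and a division with remainder. With an auxiliary counter, it takes $2^{O(\ell)}$ increments, decrements and zero tests. The initial tape is obtained from $n$ in the same way, by repeated division by $2$. We get a finite program made of these instructions, existential and universal choices, acceptance and rejection, all of whose runs have length $2^{O(\ell)}$.

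Make each instruction a state of $Q_A$ with a true guard, and execute it by a transition of Alice followed by one of Bob, through auxiliary states of $Q_B$. Alice performs the increments and existential choices, and Bob performs the decrements and universal choices. For a zero test, Alice chooses between two states guarded by the two possible answers. At a rejection she has no transition. At an acceptance she moves to a state where Bob has none. This proves the claim.

$\bullet$ \emph{The heaps.} Encode a configuration by a vector with one coordinate for each counter and one for each state, the latter being $1$ for the current state and $0$ for the others. Let $\mathbf{x}^0$ be the initial vector. Each transition adds a fixed vector, its \emph{effect}. Put $\varepsilon_i=-1$ for $i\in Q_A$ and $\varepsilon_i=1$ for all other coordinates. In coordinate $i$, Alice's effects lie in $\{0,\varepsilon_i\}$ and Bob's in $\{0,-\varepsilon_i\}$. Let $p_i$ and $m_i$ be the numbers of transitions with entry $+1$ and $-1$ in coordinate $i$, and let $\mathbf{e}_i$ be the unit vector. We create the following heaps, each with an effect $\delta(h)$.
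\begin{enumerate}
\item For each transition, a heap of weight $M$ with the same owner and effect.
\item For each $i$, a heap of effect $\mathbf{e}_i$ and weight $Mm_i$, and a heap of effect $-\mathbf{e}_i$ and weight $x_i^0+Mp_i$. Alice owns the one of effect $\varepsilon_i\mathbf{e}_i$ and Bob owns the other.
\item Two heaps $z_1,z_2$ of Bob, of weight $1$ and effect $0$.
\item One more heap of effect $0$ for each player, whose weight is the total weight of the opponent's heaps in (1)--(3).
\end{enumerate}
The weights have the required form, and $w(A)=w(B)$. For any weights $w$, put
\[
\mathbf{x}=-\sum_h w(h)\,\delta(h).
\]
Initially $\mathbf{x}=\mathbf{x}^0$, and removing a token from $h$ adds $\delta(h)$ to $\mathbf{x}$. Each coordinate of $\mathbf{x}$ has the form $\pm(w(I)-w(J))$ with $I\subseteq A$ and $J\subseteq B$, so conditions on its sign are Boolean combinations of comparisons.

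$\bullet$ \emph{The formula.} Let $\Phi_A$ say that, for some $q\in Q_A$, we have $x_q>0$, all other state coordinates are $0$, and the guard of $q$ holds for the counter coordinates. Define $\Phi_B$ likewise with $Q_B$. Let $T$ be the condition
\begin{align*}
&(\text{both of $z_1,z_2$ are nonempty, and $\Phi_A$ fails})\\
\text{or }&(\text{exactly one of $z_1,z_2$ is nonempty, and $\Phi_B$ holds}).
\end{align*}
The condition that $z_j$ be nonempty is the comparison $w(\{z_j\})>w(\emptyset)$.

Suppose that $\mathbf{x}$ encodes a configuration with state $q\in Q_A$, and Alice removes one token. For $\Phi_B$ to hold afterwards, $x_q$ must decrease and another state coordinate must increase, so the heap must be that of a transition starting at $q$. Hence $\Phi_B$ holds if and only if she has played a legal transition, in which case $\mathbf{x}$ encodes the next configuration. The same is true for Bob and $\Phi_A$.

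As long as both players play legal transitions, no heap of type (1) runs out, since there are fewer than $M$ moves. Suppose Alice wins the counter game, and let her follow her strategy. Eventually Bob must remove a token that is not a legal transition. If it comes from $z_1$ or $z_2$, the second line of $T$ holds. Otherwise the first line holds. So Alice wins the race.

Suppose Bob wins the counter game. While Alice plays legal transitions he follows his strategy, and $T$ is false at the start and after each of his moves. As soon as she plays anything else, $\Phi_B$ fails. Bob then empties $z_1$, which leaves $T$ false. On his next turn he empties $z_2$, and $T$ is false from then on.
\end{proof}

To evaluate a comparison on a graph, we must switch off all the heaps that it does not mention, although they may be huge. The switch is the carry between $2L-1$ and $2L$, which lets a single token control a heap of size $L$.

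\begin{lem}\label{lem:carry}
Consider \NimG{} on a digraph containing the edges $ea$, $eb$, $ab$ and $a\ell$, with no other arcs at $a$ or $b$. Let $L\geq 1$ be a power of two, $w(a)=w(b)=2L$ and $w(e)\leq L$.
\begin{enumerate}
\item[(a)] If $\ell$ is empty, then $a$ is not winning, and deleting $a$ and $b$ does not change which other vertices are winning.
\item[(b)] If $w(\ell)=1$ and there are no other arcs at $\ell$, then $e$ is not winning.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Delete $\ell$. The digraph is the join of the piece $\{a,b\}$, of value $2L\oplus2L=0$, and a piece with frontier $\{e\}$, of some value $g\leq L$ by \eqref{eq:bound}. By Lemma~\ref{lem:split}, the first piece can be replaced by an empty vertex. Replacing the second piece instead gives the Nim position $(g,2L,2L)$, which has no winning move on $a$.

(b) The piece $\{a,\ell\}$ with frontier $\{a\}$ has value $2L-1$ by Lemma~\ref{lem:basic}(b). Thus the piece $\{a,b,\ell\}$ with frontier $\{a,b\}$ has value $(2L-1)\oplus2L=4L-1$. Replace it by a leaf of that weight attached to $e$. After any move on $e$, this leaf is winning by Lemma~\ref{lem:basic}(c).
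\end{proof}

We also need one-way arcs that are used at most once. Simulating these by undirected gadgets is the idea of Burke and George \cite{BG}. The following version allows the head of the arc to have any weight.

\begin{lem}\label{lem:arc}
Let $(x,y)$ be an arc of a digraph $D$. Let $D'$ be obtained by replacing this arc by the edges $xp$, $pe$, $ea$, $eb$, $ab$, $a\ell$, $\ell q$ and $qy$, where the new vertices $a,b$ have weight $2$ and $p,e,\ell,q$ have weight $1$. For any weights on $D$ with $w(x)\leq1$, a vertex of $D$ is winning in \NimG{} on $D'$ if and only if it is winning on $D$.
\end{lem}

\begin{proof}
First, $q$ is not winning. Indeed, the opponent answers on $\ell$. Then only $a$ can be played, and it is not winning by Lemma~\ref{lem:carry}(a) with $L=1$.

Next, if $x$ is empty, then $p$ is winning in $D'$ if and only if $y$ is winning in $D$. After a move on $p$ and the forced reply on $e$, the first player must move on $a$ or $b$. Play can leave $\{a,b,\ell\}$ only by a move on $q$, after which only $y$ is available. From then on the game is the same as on $D$, because $x$, $p$ and $q$ are empty. So this move on $q$ wins exactly when $y$ is not winning in $D$.
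\begin{itemize}
\item If $y$ is not winning in $D$, any move on $\ell$ loses to the reply on $q$. Only $a$ and $b$ remain, with weights $2$ and $2$, and the first player loses.
\item If $y$ is winning in $D$, any move on $q$ loses. The path $b,a,\ell$ remains, and the first player wins by a move on $b$, by Lemma~\ref{lem:basic}(b).
\end{itemize}

The lemma follows by induction on the total weight of $D$. After a move on $y$, the additional reply on $q$ is losing. After a move on $x$, this vertex is empty, and the reply on $p$ is as good as the reply on $y$ that it replaces. All other replies are unchanged.
\end{proof}

\begin{prop}\label{prop:race}
For every race $(A,B,T)$ there are a connected simple graph $G$ containing the vertices $A\cup B$, a further vertex $u$, and a fixed assignment of symbols $0,1,2,L,2L$ to the vertices outside $A\cup B$, with $0$ on $u$, having the following property. If $w(A)=w(B)$ and $L$ is a power of two greater than $w(A\cup B)$, then the resulting position of \NimG{} with current vertex $u$ is $\N$ if and only if Alice wins the race from $w$.
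\end{prop}

\begin{proof}
We build a digraph in which every arc not belonging to an edge has a tail of weight $1$ and is not incident with $u$. Applying Lemma~\ref{lem:arc} to these arcs one at a time then gives $G$.

Join every heap of $A$ to every heap of $B$ by an edge. Write $T$ as a tree of NOR gates whose leaves are comparisons. (NOR is the gate that impartial games compute naturally; compare \cite{LW}.) Each gate becomes a vertex of weight $1$ with an arc to each of its children. The root gate $m$ is also joined by edges to all of $B$. The empty vertex $u$ is joined by edges to $A\cup\{m\}$.

Each leaf $w(I)>w(J)$ gets its own copy of the gadget in Figure~\ref{fig:gadget}, the leaf itself being $r_1$. The gadget has vertices $r_1,\ldots,r_6$ of weight $1$, a \emph{port} $e$ of weight $L$, and vertices $a,b$ of weight $2L$. Its one-way arcs are
\[
r_1\to r_2\to\cdots\to r_6,\qquad r_3\to r_1,\qquad r_6\to r_4,\qquad r_6\to h\quad(h\in I).
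\]
Its edges are $ea$, $eb$, $ab$, $er_2$, $ar_5$, and $eh$ for all $h\in(A\cup B)\setminus(I\cup J)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\foreach \i in {1,...,6} \node[v] (r\i) at (1.4*\i,0) {$r_{\i}$};
\node[v,label=above:{$L$}] (e) at (2.8,1.3) {$e$};
\node[v,label=above:{$2L$}] (a) at (7,1.3) {$a$};
\node[v,label=above:{$2L$}] (b) at (4.9,2.1) {$b$};
\node (O) at (0,1.3) {$(A\cup B)\setminus(I\cup J)$};
\node (I) at (9.8,0) {$I$};
\node (g) at (0,0) {gate};
\draw[->] (g)--(r1); \draw[->] (r1)--(r2); \draw[->] (r2)--(r3);
\draw[->] (r3)--(r4); \draw[->] (r4)--(r5); \draw[->] (r5)--(r6);
\draw[->] (r6)--(I);
\draw[->] (r3) to[bend left=40] (r1);
\draw[->] (r6) to[bend left=40] (r4);
\draw (O)--(e)--(a)--(b)--(e); \draw (e)--(r2); \draw (a)--(r5);
\end{tikzpicture}
\caption{The gadget for the comparison $w(I)>w(J)$.}
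\label{fig:gadget}
\end{figure}

In the four claims below, $w$ denotes any weights not exceeding the initial ones. A vertex is \emph{untouched} if it has its initial weight.

\smallskip
$\bullet$ \emph{Claim 1. If $r_2$ is empty and $r_4,r_5,r_6,a,b$ are untouched, then $e$ is not winning.}
Consider a play that starts with a move on $e$. The vertex $r_3$ is never played, since its only in-neighbor is empty. Hence $r_4$ can only be played after $r_6$. A move on $r_6$ follows a move on $r_5$, and it loses at once to the reply on $r_4$, whose only out-neighbor is then empty. So we may delete $r_3$, $r_4$ and $r_6$. Lemma~\ref{lem:carry}(b) now applies with $\ell=r_5$.

\smallskip
$\bullet$ \emph{Claim 2. The port of an untouched gadget is not winning.}
A move on $e$ is answered on $r_2$. A further move on $e$ loses by Claim~1. A move on $r_3$ loses to the reply on $r_1$, whose only out-neighbor is empty.

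\smallskip
$\bullet$ \emph{Claim 3. If $m$ is empty and all gadgets are untouched, then $r_1$ is winning if and only if $w(I)>w(J)$.}
After a move on $r_1$, the players must continue on $r_2,\ldots,r_6$. The only alternatives are a move on $e$ after $r_2$, which loses by Claim~1, and a move on $a$ after $r_5$, which loses by Lemma~\ref{lem:carry}(a). So the player who took $r_1$ must then move on a heap of $I$.

Now $r_5$ is empty, so $a$ and $b$ can be deleted by Lemma~\ref{lem:carry}(a). Since $r_2$ is empty and $L>w(A\cup B)$, the port $e$ is winning by Lemma~\ref{lem:basic}(c), and it remains so as the heaps decrease. Therefore every move on a heap outside $I\cup J$ loses. Moves on other ports lose by Claim~2. What remains is the complete bipartite graph on $I\cup J$, and Lemma~\ref{lem:basic}(b) proves the claim.

\smallskip
$\bullet$ \emph{Claim 4. If all gates and gadgets are untouched, then $m$ is winning if and only if $w(A)\geq w(B)$ and $T$ holds.}
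Let $m$ be emptied. By Claim~2 and Lemma~\ref{lem:basic}(b), the opponent has a winning move on $B$ if and only if $w(B)>w(A)$. Any other gate is winning exactly when, after it is emptied, none of its children is. By Claim~3 and induction on the tree, a child of $m$ is thus winning exactly when its subformula is true. No child is winning exactly when $T$ holds.

\smallskip
Finally, start from $u$ and call the first player Alice. Until $m$ is played, moves on ports lose by Claim~2, and we forbid them. Then Alice moves on $A$ or on $m$, and Bob moves on $B$.

If Alice wins the race, she follows her strategy until $T$ holds and then wins on $m$, by Claim~4. Should Bob remove more than one token earlier, we have $w(A)>w(B)$ on her turn, and she wins by removing single tokens from $A$.

If Bob wins the race, he follows his strategy, so $T$ is false on each of Alice's turns. Should she remove more than one token, he removes single tokens from then on, and $w(A)<w(B)$ on each of her later turns. In either case a move on $m$ loses by Claim~4, and Bob can answer every move on $A$. So Bob wins.
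\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nimg}]
Suppose $S$ is represented, and take the least admissible $M$. The graph is fixed and the weights are polynomial in $n$, so backward induction takes time polynomial in $n$.

Conversely, take the race of Proposition~\ref{prop:compute}. Since $n\leq M$, its total weight is less than $2^jM$ for some constant $j$. Apply Proposition~\ref{prop:race} with $L=2^jM$. All weights have the form $\alpha+n\beta+M\gamma$, and $u$ is empty.
\end{proof}

\begin{prob}
Is there a fixed graph on which Fukuyama's game \cite{fuku}, with heaps on the edges, is EXPTIME-complete?
\end{prob}

\section{Vertexnim on a fixed graph}\label{sec:vn}

In \VNim{} empty vertices do not block anybody, so the gadgets above cannot be used as they stand. Nevertheless, the same results hold.

\begin{theo}\label{thm:vn}
A set $S$ is represented in \VNim{} if and only if membership of $n$ in $S$ can be decided in time polynomial in $n$. There are a connected simple graph $G$ and a vertex $u$ such that deciding the outcome of $(G,w,u)$ in \VNim, given positive weights $w$ in binary, is EXPTIME-complete. This remains true after adding loops to any vertices of $G$.
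\end{theo}

We add one token to each heap of a position of \NimG, and make it fatal to take the last token of a heap. The construction uses two nonadjacent vertices $k$ and $z$, each adjacent to everything else. Emptying any other vertex connects them, and the opponent can exploit this.

\begin{dfn}\label{def:six}
Let $H$ be a simple graph with weights $w$, and let $L$ be a power of two with $L\geq w(V(H))+|V(H)|+3$. The graph $\widehat H$ is obtained by adding six vertices $k,z,d,e,a,b$. Each of $k$ and $z$ is adjacent to all vertices other than $k$ and $z$. The vertex $e$ is also adjacent to $d$ and to all vertices of $H$. The weights are $\widehat w(x)=w(x)+1$ for $x\in V(H)$, and
\[
\widehat w(k)=1,\qquad \widehat w(d)=L,\qquad \widehat w(e)=\widehat w(z)=2L,\qquad \widehat w(a)=\widehat w(b)=8L.
\]
\end{dfn}

\begin{prop}\label{prop:six}
A vertex of $H$ is winning in \VNim{} on $(\widehat H,\widehat w)$ if and only if it is winning in \NimG{} on $(H,w)$. For every $u\in V(H)$, the positions $(\widehat H,\widehat w,u)$ of \VNim{} and $(H,w,u)$ of \NimG{} have the same outcome.
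\end{prop}

\begin{proof}
Put $X=V(H)\cup\{d,e\}$. We consider weights $v$ on $\widehat H$ not exceeding $\widehat w$, so $v(V(H))\leq L-3$. As soon as $k$ or $z$ is empty, any two nonempty vertices can reach one another, and Lemma~\ref{lem:basic}(a) applies. If $a$ and $b$ are untouched, they cancel in the Nim-sum.

\smallskip
$\bullet$ \emph{Claim 1. If $k,a,b$ are untouched, a move on $z$ that does not empty it loses.}
The opponent reduces $a$ to $1$. The next move must be on $k$ or $z$, and then $b$ is available. All other vertices have total weight less than $6L$, so $b$ is winning by Lemma~\ref{lem:basic}(d).

\smallskip
$\bullet$ \emph{Claim 2. Suppose that $k,z,a,b$ are untouched and some vertex of $X$ is empty. Let $x\in\{d,e\}$ and $s=v(X\setminus\{x\})$. If $v(x)\geq s+3$, then $x$ is winning.}
We use induction on $s$. Reduce $x$ to $s+2$; all weights in $X$ are then less than $2L$. After a reply on $X\setminus\{x\}$, the vertex $x$ is available again and is winning by induction. A reply on $z$ that does not empty it loses by Claim~1.

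There remain the replies that empty $k$ or $z$. These two vertices reach each other through the empty vertex of $X$, so after such a reply every nonempty vertex is available. It suffices to check that the Nim-sum is nonzero. If $k$ is emptied, the Nim-sum contains the bit $2L$ of $z$. If $z$ is emptied, the weight $s+2$ of $x$ exceeds the total weight $s+1$ of the rest of $X\cup\{k\}$, so again the Nim-sum is nonzero.

\smallskip
$\bullet$ \emph{Claim 3. If no vertex is empty and the six new vertices are untouched, then none of $k,z,e$ is winning.}
If $k$ is emptied, then $e$ and $z$ cancel, the leading bit of the Nim-sum is $L$, and the opponent wins on $d$. If $z$ is emptied, the leading bit is $2L$, and the opponent wins on $e$. Other moves on $z$ lose by Claim~1. If $e$ is emptied, the opponent wins on $d$ by Claim~2.

Finally, if $e$ is reduced to a positive weight, the opponent empties $k$. The leading bit of the Nim-sum is then $2L$, and $z$ is the only winning vertex. But $z\notin R(k)$, because $k$ is the only empty vertex. So the opponent has moved to a $\PP$ position.

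\smallskip
We now prove the first assertion by induction on $w(V(H))$, keeping $L$ fixed. A move that empties $x\in V(H)$ loses: the vertex $e$ is available, and it is winning by Claim~2, since $s\leq L+(L-3)$. The other moves on $x$ correspond exactly to the moves on $x$ in $(H,w)$. After one of them no vertex is empty, so $R(x)$ consists of the neighbors of $x$ in $H$ and of $k,z,e$. The last three are not winning by Claim~3, and the induction hypothesis applies to the others. This proves the first assertion. The same description of $R(u)$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vn}]
The upper bounds follow by backward induction, as before. Let $S$ be decidable in time polynomial in $n$. By Theorem~\ref{thm:nimg} it is represented in \NimG{} on a graph $H$, with an empty starting vertex $u$. For a large enough constant $j$, the value $L=2^jM$ is admissible in Definition~\ref{def:six}. The graph $\widehat H$ depends only on $H$, so Proposition~\ref{prop:six} gives a representation of $S$ in \VNim{} with positive weights. EXPTIME-hardness follows as in Corollary~\ref{cor:nimg}. By Proposition~\ref{prop:six}, $u$ is not winning, so loops do not affect the outcome, by Lemma~\ref{lem:loops}.
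\end{proof}

\begin{cor}\label{cor:unary}
When the graph is part of the input and the weights are written in unary, \VNim{} is PSPACE-complete, even with positive weights of size $O(|V|)$.
\end{cor}

\begin{proof}
Plays have polynomial length, so the problem is in PSPACE. Burke and George \cite{BG} prove that \textsc{Neighboring Nim} is PSPACE-hard with weights at most $2$ and an empty starting vertex. Delete the loops by Lemma~\ref{lem:loops}, and apply Proposition~\ref{prop:six} with the least admissible $L$.
\end{proof}

\begin{prob}
Is \VNim{} PSPACE-complete when the weights are bounded by a suitable constant?
\end{prob}

\section{Mis\`ere version}\label{sec:misere}

In mis\`ere \VNim, the player who takes the last token loses. The reduction of Section~\ref{sec:vn} is insensitive to this change.

\begin{theo}
Theorem~\ref{thm:vn} and Corollary~\ref{cor:unary} also hold for mis\`ere \VNim.
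\end{theo}

\begin{proof}
On a connected graph with at least two vertices, a move is available whenever a token remains. So, in mis\`ere play, $x$ is winning if and only if it has an option, other than the zero function, for which $R(x)$ contains no winning vertex. With this restriction on options, Lemma~\ref{lem:loops} has the same proof. So does Lemma~\ref{lem:basic}(d), whose strategy leaves a token on $z$. Lemma~\ref{lem:basic}(a) holds whenever two weights are at least $2$, because a Nim position with a heap of size at least $2$ has the same outcome under both conventions \cite{Nim}.

In the proof of Proposition~\ref{prop:six}, Lemma~\ref{lem:basic}(a) is used only when $a$ and $b$ are untouched, and none of the moves considered takes the last token of the graph. Hence the proposition remains true with mis\`ere \VNim{} on $\widehat H$ and normal \NimG{} on $H$. Both results follow as before.
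\end{proof}

\section*{Conclusion}

On undirected graphs and in normal play, the order of the two halves of a turn separates polynomial time from EXPTIME-completeness, for \textsc{Vertex NimG} and for \textsc{Vertexnim}. When the move comes first, the heap sizes alone carry the difficulty: on one particular graph, no rule computable in polynomial time from their binary digits describes the $\PP$ positions. Such a rule does exist on every block graph. We have made no attempt to keep the hard graphs small, and it would be interesting to know how few vertices suffice.

\end{document}
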